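# THE STORAGE NEEDED TO MATCH THE k-NEAREST NEIGHBOR RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The question considered is how much of a data set $(X_1,\theta_1),\dots,(X_n,\theta_n)$ must be stored by a rule which is to perform within $\epsilon$ of the $k$-nearest neighbor rule for every distribution. It is assumed that $X$ has a density on $\mathbb R^d$, that distance is Euclidean, that $d$ and $\epsilon$ are fixed, and that $k$ is at most a small constant multiple of $n$.

For two-class discrimination with $k$ odd, a subset of $O(nk^{-1/(d+1)})$ data points is constructed on which an ordinary nearest neighbor vote repeats the decision of the full rule with probability $1-\epsilon$. The exponent cannot be improved. If the unlabelled observations and a source of randomness are supplied free, then for $\epsilon<1/2$ the number of bits that must be stored has exact order $nk^{-1/(d+1)}$. With a small enough fraction of this storage, every rule has error probability near $1/2$ for some distribution on which the $k$-nearest neighbor rule has error probability near $0$. The least number of stored data points is determined up to a factor $\log k$.

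For squared-error estimation of a parameter in $[0,1]$, with $\epsilon<1/4$, the corresponding number of bits has order $n/k$ in every dimension.

## I. INTRODUCTION

### I.1 A Description of the Storage Problem

Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent and identically distributed, and let $D_n$ denote the last $n$ pairs. We assume throughout that the distribution $\mu$ of $X$ has a density on $\mathbb R^d$, so that ties in distance have probability zero.

Except in section III.3, the label $\theta$ takes the values $\pm1$ and $k$ is odd. The $k$-nearest neighbor rule $\hat\theta$ is the sign of the sum $V$ of the labels of the $k$ observations closest to $X$. Its risk is $R_{n,k}=P\{\hat\theta\ne\theta\}$.

Penrod and Wagner [1, section I.3] acknowledge that this rule keeps all of the data. They argue informally that the same objection applies to any rule which makes full use of the data. Our purpose is to find out to what extent that is so.

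A precise answer requires a measure of storage. Let $U$ be a random element independent of $(X,\theta)$ and $D_n$. An **$m$-bit rule** computes from $(D_n,U)$ a word $W$ with at most $2^m$ possible values. It then decides by a measurable function of

$$(X,\ W,\ X_1,\dots,X_n,\ U). \tag{1.1}$$

The unlabelled observations are thus free, and computation is unrestricted. This makes lower bounds strong. For example, a rule which keeps at most $s$ of the labelled data points, however they are selected and used, is an $m$-bit rule with

$$m=\lceil s\log_2(2en/s)\rceil . \tag{1.2}$$

Let $S(n,k,\epsilon)$ be the least $m$ for which some $m$-bit rule has risk at most $R_{n,k}+\epsilon$ for every distribution in which $X$ has a density.

### I.2 Earlier Work on Reducing the Data

The reduction of the data has been studied since Hart's condensed nearest neighbor rule [2]; see [3, Ch. 19]. Near-optimal subsets which classify the data correctly are found in [4], and consistent compressed rules in [5]. Under smoothness and margin assumptions, rules with few prototypes attain the convergence rates of the $k$-nearest neighbor rule [6, 7, 8]. These results do not compare the reduced rule with the $k$-nearest neighbor rule at a given $n$ for all distributions. In the other direction, Brown et al. [9] give high-dimensional problems in which accurate rules must memorize much of the data.

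The $k$-nearest neighbor rule is commonly said to have $n/k$ effective parameters [10, section 2.3]. Space of about that order also suffices to approximate the distance to the $k$th neighbor [11]. One might therefore expect $S(n,k,\epsilon)$ to be of order $n/k$. A majority vote, however, responds to imbalances of order $\sqrt k$, and random subsampling at a small rate does not preserve these.

Discrepancy theory gives better subsets. From matchings with few crossings [12], Matoušek, Welzl and Wernisch [13] obtain subsets which approximate the count in every ball to within $\delta n$. Their size is of order $\delta^{-2d/(d+1)}$, up to logarithms. With $\delta n=\sqrt k$, this saves storage only when $k$ exceeds $n^{1-1/d}$. Approximations adapted to ranges with few points are studied in [14]. Our construction belongs to this family of methods. Our lower bound uses the decay of the Fourier transform of a ball, as does Beck's work on irregularities of distribution [15].

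### I.3 Discussion of Results

In Chapter II it is shown, for $k\le n/2$ and $1\le b\le k^{1/(d+1)}$, that one may keep one data point in $b$ and vote with about $k/b$ neighbors. The decision changes with probability at most

$$C\left(b\,k^{-1/(d+1)}\right)^{1/3},$$

where $C$ depends only on $d$. The subset can be found in polynomial time. In the model (1.1) it can be described by $O(n/b)$ bits.

Chapter III shows that no rule of any form does better by more than a constant factor. For $0<\epsilon<1/2$ there are positive constants $c$ and $C$, depending only on $d$ and $\epsilon$, such that for all odd $k\le cn$,

$$c\,n\,k^{-1/(d+1)}\ \le\ S(n,k,\epsilon)\ \le\ C\,n\,k^{-1/(d+1)} . \tag{1.3}$$

The lower bound holds even if the rule is told $\mu$. For the rule which averages $k$ neighbors under squared-error loss, with $\theta\in[0,1]$, the order is $n/k$ instead.

The contention of Penrod and Wagner is therefore correct, in the measure (1.1), when $k$ is bounded. It fails as soon as $k\to\infty$. The count $n/k$ is right for the average, but it is too small for the vote by a factor $k^{d/(d+1)}$.

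## II. A CONDENSED FORM OF THE k-NEAREST NEIGHBOR RULE

### II.1 Preliminary Remarks

In this chapter $C$ denotes constants which depend only on $d$. For $k<n$, let $B(x)$ and $\bar B(x)$ be the closed balls centered at $x$ whose boundaries pass through its $k$th and $(k+1)$st nearest observations.

The first lemma says that close votes are rare. The idea goes back to Devroye and Wagner [16].

**Lemma 1:** For $k<n$ and $t\ge1$, $P\{|V|\le t\}\le Ct/\sqrt k$.

**Proof:** We may assume $t\le\sqrt k$ and $k\ge16$. Condition on $X$ and the radius of $\bar B(X)$. The $k$ nearest pairs, taken in random order, are then independent and identically distributed. Hence $(V+k)/2$ is binomial $(k,p)$ for some $p$. If $1/4\le p\le3/4$, each of its values has probability at most $C/\sqrt k$. Otherwise $|EV|\ge k/2$, and Chebychev's inequality gives the bound $C/k$. This proves the lemma.

The next lemma shows that the balls of typical observations seldom meet. Its geometric part is a variant of arguments in [17, 18].

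**Lemma 2:** Let $2\le i\le d$, and let $X^1,\dots,X^i$ be drawn from $\mu$ independently of each other and of the data. Then $\bar B(X^1),\dots,\bar B(X^i)$ intersect pairwise with probability at most $C(k/n)^{i-1}$.

**Proof:** For $0<u<1$, let $B_u(x)$ be the smallest closed ball centered at $x$ with $\mu$-measure $u$, and let $\rho(x)$ be its radius. Fix $x$, put $\rho=\rho(x)$, and let

$$A=\{x':\ \rho(x')\ge\rho,\ \ B_u(x')\cap B_u(x)\ne\emptyset\}.$$

We first show that

$$\mu(A)\le Cu. \tag{2.1}$$

Cover the ball of radius $10\rho$ about $x$ by $C$ sets of diameter at most $\rho$. If one of these sets contains a point $x'\in A$, then it lies in $B_u(x')$ and has measure at most $u$.

Next cover $\mathbb R^d$ by $C$ cones with apex $x$, in each of which any two directions make an angle of at most $\pi/6$. Let $x'\in A$ lie in one of these cones, with $R=|x'-x|>10\rho$. If $y$ is in the same cone and $t=|y-x|\in[10\rho,R]$, then

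$$|y-x'|^2\le R^2+t^2-\sqrt3Rt\le R^2-7R\rho\le(R-\rho)^2\le\rho(x')^2 .$$

The set of all such $y$ therefore has measure at most $u$. These sets increase with $R$, so the part of $A$ in this cone beyond distance $10\rho$ has measure at most $u$. This establishes (2.1).

By conditioning on the center with the smallest radius, we find that $B_u(X^1),\dots,B_u(X^i)$ intersect pairwise with probability at most $Cu^{i-1}$. This remains true for $u\ge1$ with the convention $B_u=\mathbb R^d$.

Now put $u_j=2^{j+2}k/n$ for $j\ge0$. The inclusion $\bar B(x)\subset B_{u_j}(x)$ fails only if $B_{u_j}(x)$ contains at most $k$ observations. By Chernoff's bound this has probability at most $\exp(-2^{j-1})$. Split the event of the lemma according to the first $j$ for which the inclusion holds at all $i$ centers. Since the centers are independent of the data, its probability is at most

$$Cu_0^{\,i-1}+\sum_{j\ge1}Cu_j^{\,i-1}\, i\exp(-2^{j-2})\le C(k/n)^{i-1}.$$

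This proves the lemma.

Given a list of balls, the *pattern* of a point is the binary vector which records the balls that contain it.

**Lemma 3:** Let $d\ge2$, and let $X^1,\dots,X^r$ be drawn from $\mu$ independently of each other and of the data. The expected number of distinct patterns of $X_1,\dots,X_n$ with respect to $B(X^1),\dots,B(X^r)$ is at most

$$C\sum_{i=1}^d r^i(k/n)^{i-1}.$$

**Proof:** Replace each radius by one strictly between the radii of $B(X^j)$ and $\bar B(X^j)$. The patterns of the data do not change, and no observation lies on a bounding sphere. By Sard's theorem the new radii may be chosen so that the spheres meet transversally and no $d+1$ of them have a common point.

It suffices to count the components of the complement of the spheres. One component is unbounded. Choose a linear function which is nonconstant on every positive-dimensional intersection of the spheres, and minimize it over the closure of a bounded component.

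The minimizing point lies on exactly $i$ spheres, where $1\le i\le d$. It is a critical point of the function on their intersection, which is a sphere of dimension $d-i$. There are two such points on this intersection, and each adjoins at most $2^i$ components.

The number of components is thus at most $1+2^{d+1}N$, where $N$ is the number of nonempty families of at most $d$ spheres with a common point. Lemma 2 bounds $EN$, which completes the proof.

The last lemma is an averaging argument of Haussler [19]. It uses the following result of [20]. If a subset of $\{0,1\}^q$ has Vapnik–Chervonenkis dimension at most $v$, then the number of cube edges joining its points is at most $v$ times its size.

**Lemma 4:** Let $P$ be a finite subset of $\mathbb R^d$ and let $B_0,\dots,B_r$ be closed balls. For each $i$, divide $P$ into classes $G$ by pattern with respect to the balls other than $B_i$, and put

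$$\Gamma_i=\sum_G\min\{|G\cap B_i|,\ |G\setminus B_i|\}.$$

Then $\sum_{i=0}^r\Gamma_i\le(d+1)|P|$.

**Proof:** The map $y\mapsto(y,|y|^2)$ turns balls into half-spaces of $\mathbb R^{d+1}$, and $d+2$ such half-spaces cannot produce all $2^{d+2}$ patterns. The set of patterns therefore has dimension at most $d+1$.

Let $\omega(a)$ be the number of points of $P$ with pattern $a\in\{0,1\}^{r+1}$. Then $\sum_i\Gamma_i$ is the sum of $\min\{\omega(a),\omega(a')\}$ over the edges $\{a,a'\}$ of the cube. Apply the edge bound to $\{a:\omega(a)\ge t\}$ and sum over $t=1,2,\dots$. This proves the lemma.

### II.2 The Condensed Rule

**Theorem 1:** Let $k\le n/2$ be odd, let $h=k^{1/(d+1)}$, and let $b$ be an integer with $1\le b\le h$. There is a randomized procedure which selects at most $n/b$ of the pairs in $D_n$, and there is an odd integer $\ell\le k/b$, with the following property. If $\tilde\theta$ is the $\ell$-nearest neighbor rule on the selected pairs, then

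$$P\{\tilde\theta\ne\hat\theta\}\le C(b/h)^{1/3} \tag{2.2}$$

for every distribution in which $X$ has a density.

**Proof:** We may assume that $k$ is larger than a constant depending on $d$, since otherwise (2.2) is trivial. Suppose first that $d\ge2$.

*The construction.* For $0\le j\le J=\lfloor\log_2h\rfloor$, put

$$h_j=2^{-j}h,\qquad r_j=\lceil h_jn/k\rceil,\qquad r=\sum_jr_j\le 4hn/k\le n/4 .$$

Set aside the last $r$ observations and divide them into groups of sizes $r_0,\dots,r_J$. We call these observations *probes*. The first $n'=n-r$ pairs are the *base data*. Put $q=n'/n$ and $k'=\lfloor qk\rfloor$. For the rest of the proof, $B(x)$ denotes the ball through the $k'$th nearest base observation. Lemmas 2 and 3 will be applied with $n'$ and $k'$.

Let $P_0$ be the base data. At stage $j$, for $0\le j\le J$, divide $P_j$ into classes by label and by pattern with respect to the balls $B(\cdot)$ of the probes in group $j$. Within each class form, in order of index, as many disjoint *blocks* of $b$ points as possible. The points left over make up $P_{j+1}$.

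In a final stage, divide $P_{J+1}$ by label alone and form blocks in the same way. Discard what remains, which is fewer than $b$ points of each label.

Select one point uniformly from each block, independently for different blocks. The number selected lies between $n'/b-2$ and $n'/b$. Let $\ell$ be the largest odd integer not exceeding $k'/b$. Since $k\le n/2$ and $k$ is large, at least $\ell$ points are selected.

*The error of selection.* We record labels by vectors with two components, the numbers of $+1$'s and $-1$'s, and write $\|\cdot\|$ for the $\ell_1$ norm. Let $y$ count the base points in $B(X)$, and let $z$ count the selected points in $B(X)$. We will show that

$$E\|bz-y\|^2\le Ckb/h. \tag{2.3}$$

Condition on $X$ and $D_n$. Each component of $bz-y$ has mean of absolute value less than $b$, arising from the discarded points. A block with $a$ points in $B(X)$ contributes variance

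$$a(b-a)\le b\min\{a,b-a\}.$$

The blocks formed from a class $G$ therefore contribute at most $b\min\{|G\cap B(X)|,|G\setminus B(X)|\}$.

The set $P_j$ is determined by the base data and the earlier groups of probes. Given these, $X$ and the $r_j$ probes of group $j$ are exchangeable. Applying Lemma 4 to each label, we see that the expected variance from stage $j$ is at most

$$b(d+1)\,E|P_j|/(r_j+1). \tag{2.4}$$

For $j=0$ this is at most $Ckb/h$.

Each class leaves fewer than $b$ points. Since $h_j\ge1$, Lemma 3 gives

$$E|P_{j+1}|\le Cb\,(n/k)\,h_j^{\,d}. \tag{2.5}$$

Because $d\ge2$ and $h^{d+1}=k$, the sum of (2.4) over $1\le j\le J$ is at most

$$Cb^2\sum_jh_j^{\,d-1}\le Cb^2h^{d-1}=Cb^2k/h^2\le Ckb/h .$$

The final stage contributes at most $b\,E|P_{J+1}\cap B(X)|$. For each base point put $p_i=\mu\{x:X_i\in B(x)\}$. If $X'$ is an independent copy of $X$, Lemma 2 gives

$$E\sum_ip_i^2\le k'\,P\{B(X)\cap B(X')\ne\emptyset\}\le Ck^2/n .$$

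Since $h_J<2$, (2.5) gives $E|P_{J+1}|\le Cbn/k$. By the Schwarz inequality,

$$E|P_{J+1}\cap B(X)|=E\sum_{i\in P_{J+1}}p_i\le C\sqrt{bk}.$$

Now $bh^2\le h^3\le k$, so $b\sqrt{bk}\le kb/h$. Also $b^2\le kb/h$. This establishes (2.3).

*Comparison of the votes.* Suppose that $f$ and $f'$ count the labels of one finite set in two concentric balls. Then $\|f-f'\|=\big|\|f\|-\|f'\|\big|$. Hence, for any vector $g$ and any $\gamma>0$,

$$\|\gamma f'-g\|\le2\|\gamma f-g\|+\big|\gamma\|f'\|-\|g\|\big| . \tag{2.6}$$

Let $v$ count the labels of the $k$ nearest neighbors of $X$ in all of $D_n$. Let $v'$ count those among them which are base points. Given $X$ and the unordered data, the probes form a uniformly random subset of size $r$. Each component of $v'$ is then hypergeometric, with mean $q$ times the corresponding component of $v$ and variance at most $kr/n\le4h$. Applying (2.6) with $f=v'$, $f'=y$, $g=qv$ and $\gamma=1$ gives

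$$E\|y-qv\|^2\le Ch\le Ckb/h .$$

Let $z'$ count the labels of the $\ell$ nearest selected points. Since $|b\ell-k'|\le2b$, a second application of (2.6) gives $\|bz'-y\|\le2\|bz-y\|+2b$. Combining these bounds with (2.3),

$$E\|bz'-qv\|^2\le Ckb/h. \tag{2.7}$$

If $\tilde\theta\ne\hat\theta$, then $q|V|\le\|bz'-qv\|$. Lemma 1 and (2.7) now give, for $t\ge1$,

$$P\{\tilde\theta\ne\hat\theta\}\le \frac{Ct}{\sqrt k}+\frac{Ckb}{ht^2}.$$

The choice $t=\sqrt k\,(b/h)^{1/3}$ yields (2.2).

*The case $d=1$.* No probes are needed, and we take $n'=n$ and $k'=k$. Sort the points of each label along the line and form blocks of $b$ consecutive points, discarding fewer than $b$ of each label. An interval splits at most two blocks of each label, so $\|bz-y\|\le6b$. This implies (2.3), and the rest of the argument is unchanged. The proof of Theorem 1 is complete.

### II.3 Describing the Selected Points

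By (1.2), naming the selected points costs about $\log b$ bits for each one. The logarithm can be removed, because any choice of one point per block is acceptable. The device used is rejection sampling with shared randomness, as in [21].

**Theorem 2:** Under the hypotheses of Theorem 1, there is an $m$-bit rule with $m\le Cn/b$ which satisfies (2.2).

**Proof:** Again we may assume that $k$ is large. Let $s=\lfloor n'/b\rfloor$. Let $\mathcal F$ be the family of all sets of at most $s$ base indices, with a sign attached to each index. Then

$$|\mathcal F|\le(2en'/s)^s\le(4eb)^s .$$

Call a member of $\mathcal F$ *valid* if it consists of one index from each block, each with its true label. There are at least $s-1$ blocks. The valid members therefore make up a fraction at least $b^{-1}(4e)^{-s}$ of $\mathcal F$.

Let $m=\lceil\log_2(bh(4e)^s)\rceil$. Since $bh\le k$ and $n/b\ge\sqrt k$, we have $m\le Cn/b$. Let $U$ be a list of $2^m$ independent uniform members of $\mathcal F$. Store the position of the first valid member, or an arbitrary position if there is none.

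Given the data, the list has no valid member with probability at most $e^{-h}\le b/h$. Otherwise the stored member is uniform among the valid ones, which is the distribution used in Theorem 1. The $\ell$-nearest neighbor decision on this member is a function of (1.1). This proves the theorem.

### II.4 Remarks

Inequality (2.2) concerns the decisions themselves. If $L_n$ and $\tilde L_n$ are the conditional risks of the two rules, given the data and the selection, it also bounds $E|L_n-\tilde L_n|$.

The exponent depends on the shape of the balls. Any $n\ge2$ points of $\mathbb R^d$ can be colored with two colors so that every axis-parallel box has imbalance at most $C\log^dn$ [22]. Let $b$ be a power of two. Halve the points of each label $\log_2b$ times with such colorings, each time keeping the smaller half. At most $n/b$ points remain, and their label counts, multiplied by $b$, are correct to within $Cb\log^dn$ in every box.

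Lemma 1 and (2.6) hold for any norm. For the maximum norm and $k\le n/2$, they show that the decision changes with probability at most $Cb\log^dn/\sqrt k$. For that norm $O(nk^{-1/2}\log^dn)$ points therefore suffice. When $d\ge2$ and $k$ is a power of $n$, this is less than the Euclidean lower bound of the next chapter.

## III. LOWER BOUNDS FOR ARBITRARY RULES

### III.1 Motivation for Chapter III

It is not enough to show that the decisions of $\hat\theta$ are hard to describe. A competing rule need only match its risk, and it may do so with quite different decisions. We must find distributions on which $\hat\theta$ is nearly always correct while the correct decisions have no short description.

A ball containing $k$ points will be divided into about $M^d$ cells, each carrying a label oscillation of mean zero and random amplitude. Only the $M^{d-1}$ cells on the boundary affect the vote. Their net contribution is of order $kM^{-(d+1)/2}$, which exceeds the sampling noise $\sqrt k$ for $M$ up to order $k^{1/(d+1)}$. The true label at the center will be defined as the sign of this contribution. The main task is to show that these labels carry of order $M^d$ bits.

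In this chapter constants may depend on $d$ and $\epsilon$. Write $B(x,t)$ for the closed ball of radius $t$ about $x$. A random variable $Z$ is *$v$-subgaussian* if $Ee^{tZ}\le e^{vt^2/2}$ for all real $t$. For $2^m$ such variables,

$$E\max|Z|\le\sqrt{2v(m+1)\log2}. \tag{3.1}$$

Two facts are needed about a vector $\sigma$ with independent components uniform on $[-1,1]$.

i) For a fixed vector $a\neq0$, $P\{|\sum a_i\sigma_i|\le t\}\le\sqrt2\,t/|a|$. This is Ball's bound on sections of the cube [23].

ii) An odd function of $\sigma$ with Euclidean Lipschitz constant $\Lambda$ is $\Lambda^2$-subgaussian. This follows from Gaussian concentration [24, Theorem 5.5], since each $\sigma_i$ is a 1-Lipschitz function of a standard normal variable.

### III.2 The Lower Bound for Discrimination

The first lemma is the elementary bound of order $n/k$.

**Lemma 5:** For $0<\epsilon<1$ there is $c>0$ such that the following holds if $k\le cn$ and $m\le cn/k$. For every $m$-bit rule with output $\phi\in[-1,1]$, there is a distribution, in which $X$ has a density and $\theta=\pm1$, such that $E\theta\phi\le\epsilon$, while with probability at least $1-\epsilon$ all $k$ nearest neighbors of $X$ have label $\theta$.

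**Proof:** Let $\mu$ be uniform on $K=\lfloor\epsilon n/4k\rfloor$ widely separated unit balls. Give each ball a constant label, chosen by a fair coin. The number of observations in the ball containing $X$ has mean at least $4k/\epsilon$. By Chebychev's inequality it is less than $k$ with probability at most $\epsilon$.

The variables $X_1,\dots,X_n,U$ are independent of the coins. Given these variables, the rule chooses among $2^m$ fixed functions of $X$. The correlation of each such function with the label is $(1/K)$-subgaussian in the coins. By (3.1), the average of $E\theta\phi$ over the coins is at most $\epsilon$ if $c$ is small. This proves the lemma.

The next lemma constructs the oscillations.

**Lemma 6:** For every sufficiently large real $M$ there are a finite set $I$ and a linear map $\sigma\mapsto f_\sigma$, from $\mathbb R^I$ to functions supported in $\{1/2<|y|<2\}$, such that $|f_\sigma|\le1$ for $\sigma\in[-1,1]^I$. Writing

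$$F_\sigma(x)=\int_{B(x,1)}f_\sigma(y)\,dy=\sum_{i\in I}\sigma_ia_i(x),$$

we have, with positive constants depending only on $d$,

$$\sum_ia_i(x)^2\ge cM^{-(d+1)}\quad\text{for }|x|\le1/4, \tag{3.2}$$

$$\int_{\mathbb R^d}F_\sigma(x)^2\,dx\le CM^{-(2d+1)}|\sigma|^2\quad\text{for all }\sigma\in\mathbb R^I. \tag{3.3}$$

**Proof:** Let $\psi=\Delta^d\varphi$, where $\Delta$ is the Laplacian and $\varphi$ is a nonzero smooth radial function of compact support. Its Fourier transform satisfies

$$|\hat\psi(\xi)|\le C\min\{|\xi|^{2d},|\xi|^{-2d}\}.$$

Put $\Psi(t)=\int_{u_1\le t}\psi(u)\,du$. The transform of $\Psi'$ is the restriction of the nonzero radial function $\hat\psi$ to a line, so $\Psi$ is not identically zero. After dilating $\varphi$, we may assume that $|\Psi|\ge c$ on an interval $H$ of length $2\sqrt d$.

Let $I=\{i\in\mathbb Z^d:5M/8\le|i|\le3M/2\}$, and put

$$f_\sigma(y)=c_1\sum_{i\in I}\sigma_i\psi(My-i).$$

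The summands have bounded overlap, so a small constant $c_1$ makes $|f_\sigma|\le1$ for $\sigma\in[-1,1]^I$. The support condition holds for large $M$. Moreover,

$$a_i(x)=c_1G(Mx-i),\qquad G=M^{-d}\,\psi*1_{B(0,M)} .$$

Suppose that $|Mx-i|=M-t$ with $t\in H$. On the support of $\psi$, the boundary of the ball $B(Mx-i,M)$ is within $O(1/M)$ of a hyperplane. Since $\psi$ is radial,

$$a_i(x)=c_1M^{-d}\big(\Psi(t)+O(1/M)\big).$$

The unit cubes centered at these lattice points $i$ cover a spherical shell of width $\sqrt d$ and radius $M+O(1)$. There are consequently at least $cM^{d-1}$ such points. All of them belong to $I$ when $|x|\le1/4$ and $M$ is large. This proves (3.2).

The Fourier transform of the unit ball is $O(|\xi|^{-(d+1)/2})$. Hence

$$|\hat G(\xi)|^2\le CM^{-(d+1)}|\xi|^{-(d+1)}|\hat\psi(\xi)|^2\le CM^{-(d+1)}(1+|\xi|)^{-2d}.$$

By Plancherel's theorem and periodization,

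$$\int\Big|\sum_i\sigma_iG(z-i)\Big|^2dz\le|\sigma|^2\sup_\xi\sum_{j\in\mathbb Z^d}|\hat G(\xi+j)|^2\le CM^{-(d+1)}|\sigma|^2 .$$

The substitution $z=Mx$ gives (3.3), which completes the proof.

**Theorem 3:** For every $d\ge1$ and $0<\epsilon<1/2$ there is $c>0$ with the following property. Let $k\le cn$ be odd, and let $m\le cnk^{-1/(d+1)}$. Then there is a distribution $\mu$ with a density on $\mathbb R^d$ such that, for every $m$-bit rule, some distribution of $(X,\theta)$ with marginal $\mu$ satisfies

$$R_{n,k}\le\epsilon,\qquad\text{risk of the }m\text{-bit rule}\ \ge\ \tfrac12-\epsilon .$$

**Proof:** For $k$ below any fixed bound $k_0(d,\epsilon)$, the theorem follows from Lemma 5, whose $\mu$ does not depend on the rule. We therefore assume that $k$ is large. Put $\alpha=\epsilon/8$ and $T=\sqrt{8/\alpha}$.

*One cluster.* Let $Q=B(0,1/4)$ and $Q'=B(0,1/2)\setminus Q$. Let $\nu$ be the probability measure which spreads mass $1-\alpha$ uniformly on $Q$ and mass $\alpha$ uniformly on $B(0,2)\setminus Q$. Let $\kappa$ be its density on the latter set. For $x\in Q$,

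$$Q\cup Q'\subset B(x,1)\subset B(0,2).$$

It follows that $\beta=\nu(B(x,1))$ does not depend on $x\in Q$, and $1-\alpha\le\beta\le1$.

Let $\sigma$ be uniform on $[-1,1]^I$, with $I$ as in Lemma 6. By (3.2) and fact i), there is a constant $\tau>0$ such that $\lambda=\tau M^{-(d+1)/2}$ satisfies

$$P\{|F_\sigma(x)|<\lambda\}\le\alpha\qquad\text{for all }x\in Q. \tag{3.4}$$

Choose $M$ so that

$$k\kappa\lambda=T\sqrt k . \tag{3.5}$$

Thus $M$ is a constant multiple of $k^{1/(d+1)}$, and it is large when $k$ is large.

Let $[t]$ denote $t$ truncated to $[-1,1]$. Define the regression function $\eta_\sigma(x)=E(\theta\mid X=x)$ on the cluster by

$$\eta_\sigma=\begin{cases}[F_\sigma/\lambda]&\text{on }Q,\\[2pt] \Big[-\nu(Q')^{-1}\int_Q[F_\sigma/\lambda]\,d\nu\Big]&\text{on }Q',\\[2pt] f_\sigma&\text{on }B(0,2)\setminus B(0,1/2).\end{cases}$$

For a fixed measurable $\phi:Q\to[-1,1]$, put $Z_\phi(\sigma)=\int_Q\phi\,\eta_\sigma\,d\nu$. This is an odd function of $\sigma$. By the Schwarz inequality and (3.3), its Lipschitz constant is at most

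$$C\lambda^{-1}M^{-(2d+1)/2}\le CM^{-d/2}.$$

Fact ii) then shows that

$$Z_\phi\ \text{ is }\ CM^{-d}\text{-subgaussian, uniformly in }\phi. \tag{3.6}$$

Call $\sigma$ *balanced* if $|\int_Q\eta_\sigma\,d\nu|\le\nu(Q')$. By (3.6) with $\phi=1$, this has probability at least $1-\alpha$ when $k$ is large. For balanced $\sigma$ the contributions of $Q$ and $Q'$ cancel, so that

$$\int_{B(x,1)}\eta_\sigma\,d\nu=\kappa F_\sigma(x)\qquad\text{for all }x\in Q. \tag{3.7}$$

*The full distribution.* Put $w=k/(n\beta)$. If $c$ is small, then $w\le\alpha$. Let $\mu$ consist of $K=\lfloor1/w\rfloor$ translates of $w\nu$, with centers at least $10$ apart. The remaining mass, which is less than $w$, is spread on a distant ball and given the label $1$.

The clusters receive independent vectors $\sigma^1,\dots,\sigma^K$. The marginal $\mu$ does not depend on these vectors.

*The risk of the $k$-nearest neighbor rule.* Suppose that $X=x$ lies in the copy of $Q$ in some cluster, that the vector $\sigma$ of this cluster is balanced, and that $|F_\sigma(x)|\ge\lambda$. Here $x$ is measured from the center of the cluster. By (3.4) and the bounds above, these conditions fail with probability at most $4\alpha$, averaged over the $\sigma^j$. When they hold, $\theta$ is the sign of $F_\sigma(x)$.

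The ball $B(x,1)$ has $\mu$-measure $k/n$. By (3.7), the numbers of data points in it with labels $\theta$ and $-\theta$ are binomial, with means $(k+\delta)/2$ and $(k-\delta)/2$. By (3.5),

$$\delta=nw\kappa|F_\sigma(x)|\ge T\sqrt k .$$

Both variances are at most $k$. With probability at least $1-8/T^2=1-\alpha$, the first count therefore exceeds $k/2$ and the second is less than $k/2$.

In that event the vote is correct. Indeed, if the ball holds at least $k$ points, then fewer than $k/2$ of the $k$ nearest have the wrong label. If it holds fewer, then more than $k/2$ of the $k$ nearest have the right label. Averaging over the $\sigma^j$,

$$E R_{n,k}\le5\alpha . \tag{3.8}$$

*The risk of an $m$-bit rule.* Condition on $X_1,\dots,X_n,U$, which are independent of the $\sigma^j$. The rule then uses one of at most $2^m$ fixed functions $\phi:\mathbb R^d\to\{-1,1\}$.

Let $\phi_j$ be the restriction of $\phi$ to the $j$th copy of $Q$. These copies carry all but at most $2\alpha$ of the mass. The error probability of $\phi$ is therefore at least

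$$\tfrac12-\alpha-\tfrac12\Big|w\sum_{j=1}^KZ_{\phi_j}(\sigma^j)\Big| .$$

By (3.6) and independence, the quantity inside the absolute value is $C/(KM^d)$-subgaussian. Furthermore, $KM^d$ is at least a constant multiple of

$$(n/k)\,k^{d/(d+1)}=nk^{-1/(d+1)} .$$

The hypotheses give $m+1\le2cnk^{-1/(d+1)}$. By (3.1), the expected maximum of the absolute value over the $2^m$ functions is at most $2\alpha$ if $c$ is small.

Let $R$ be the risk of the rule for given $\sigma^1,\dots,\sigma^K$. We have shown that $E(\tfrac12-R)^+\le2\alpha$. Together with (3.8), this gives a choice of the $\sigma^j$ for which

$$R_{n,k}+(\tfrac12-R)^+\le7\alpha<\epsilon .$$

This concludes the proof of Theorem 3.

**Corollary:** Let $0<\epsilon<1/2$. There are constants $c,C>0$, depending only on $d$ and $\epsilon$, such that (1.3) holds for all odd $k\le cn$. For the same $k$, let $s^*$ be the least number of stored data pairs with which a rule can have risk at most $R_{n,k}+\epsilon$ whenever $X$ has a density. Then

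$$\frac{c\,nk^{-1/(d+1)}}{\log(k+1)}\le s^*\le C\,nk^{-1/(d+1)} .$$

**Proof:** For the upper bounds, use Theorems 1 and 2 with $b$ the integer part of a small multiple of $\epsilon^3k^{1/(d+1)}$. If that integer is zero, keep all of the data. For the lower bound in (1.3), use Theorem 3 with $(1/2-\epsilon)/3$ in place of $\epsilon$. The lower bound on $s^*$ then follows from (1.2).

### III.3 The Squared-Error Loss Function

Now let $\theta\in[0,1]$, let $k\le n$ be arbitrary, and let $\hat\theta$ be the average of the parameters of the $k$ nearest neighbors. This is the rule principally studied in [1]. Its risk is $E(\hat\theta-\theta)^2$.

**Theorem 4:** Assume that $X$ has a density.

(a) For every integer $b$ with $1\le b\le k$, there is a rule $\tilde\theta$ which keeps $\lfloor n/b\rfloor$ observations and one bit for each, such that $E(\tilde\theta-\hat\theta)^2\le Cb/k$. Its risk exceeds that of $\hat\theta$ by at most $C\sqrt{b/k}$. Here $C$ is an absolute constant.

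(b) For $0<\epsilon<1$ there is $c>0$ such that, if $k\le cn$ and $m\le cn/k$, every $m$-bit rule has risk at least $1/4-\epsilon$ for some distribution on which $\hat\theta$ has risk at most $\epsilon$.

**Proof:** For (a), keep the first $s=\lfloor n/b\rfloor$ observations, and replace each parameter $\theta_i$ by an independent bit with mean $\theta_i$. Put $p=s/n$ and $\ell=\lceil pk\rceil$. Let $\tilde\theta$ be the average of the bits of the $\ell$ nearest kept observations.

Given $X$ and the unordered data, the kept set is uniformly random. Let $N$ be the number of kept points among the $k$ nearest neighbors of $X$, and let $Y$ be the sum of their bits. These have means $pk$ and $pk\hat\theta$, and variances at most $2pk$. Since $|\ell\tilde\theta-Y|\le|N-\ell|$, we obtain

$$E(\ell\tilde\theta-\ell\hat\theta)^2\le C\ell .$$

Also $\ell\ge k/2b$, which gives the first assertion. The second follows because the losses differ by at most $2|\tilde\theta-\hat\theta|$.

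For (b), we may assume that the output of the rule lies in $[0,1]$. Map $[0,1]$ affinely onto $[-1,1]$ and use Lemma 5. For $\theta=\pm1$ we have $(\theta-\phi)^2/4\ge(1-2\theta\phi)/4$, which proves the theorem.

### III.4 Remarks

Several questions are not settled here. The order in (1.3) is exact in $n$ and $k$, but the dependence of the constants on $d$ and $\epsilon$ is not determined. For stored data points, as opposed to bits, a factor $\log k$ separates the two bounds. The selection in Theorem 1 takes polynomial time, whereas the search in Theorem 2 does not.

## IV. SUMMARY

The storage needed to equal the $k$-nearest neighbor rule has been determined, for a fixed tolerance, a fixed dimension, observations with a density, and $k$ at most a small multiple of $n$. Counted in bits, with the unlabelled observations free, it is of order $n/k$ for the averaging rule and of order $nk^{-1/(d+1)}$ for the two-class Euclidean vote. A subset of the latter size reproduces the vote by an ordinary nearest neighbor rule. A rule with a small enough fraction of that number of bits can be no better than guessing, to within the tolerance, on problems which the full rule solves.
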